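\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bD}{\mathbf D}
\newcommand{\bth}{\bm \theta}
\newcommand{\bbe}{\bm \beta}
\newcommand{\bze}{\bm \zeta}

\title{Optimal Safe Screening with Variational Inequalities for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
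Safe screening shrinks an $\ell_1$-regularized problem by certifying in advance that some coefficients vanish.
The Sasvi rule of Liu, Zhao, Wang and Ye does so for Lasso by maximizing the correlation of a feature over a set defined by variational inequalities.
They left the same maximization open for the logistic loss, where the best available rules work with Euclidean balls instead.
In this paper, we solve it for a class of losses that includes logistic, Poisson, multinomial and Cox regression.
We express the maximum exactly as a convex program, which has two variables when all coefficients are penalized.
We also give a safe closed-form bound with an explicit two-sided error guarantee.
It contains the Sasvi formula as a special case and is asymptotically exact for small steps along the regularization path.
Up to ties, no safe rule using the same information discards more features than the exact bound.
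On an explicit family of logistic problems with $n$ samples, the closed form tolerates steps larger by a factor of order $\sqrt n$ than any ball built from this information.
Some restriction on the loss is needed: for weighted asymmetric least squares, the maximization is NP-hard.
\end{abstract}

\section{Introduction}

Many sparse models in statistics and machine learning are fitted by solving
\begin{equation}\label{eq:primal}
  \min_{\bbe \in \R^p,\ \bze \in \cL} \quad f(X\bbe + \bze) + \lambda \|\bbe\|_1,
  \qquad f(\bz) = \sum_{i=1}^n f_i(z_i).
\end{equation}
The columns $\bx_1,\dots,\bx_p$ of $X \in \R^{n\times p}$ are the features, and $f_i$ is the loss on the $i$-th sample.
The subspace $\cL \subseteq \R^n$ carries unpenalized terms such as an intercept, and may be $\{\mathbf 0\}$.
Lasso has $f_i(z) = \frac12 (y_i - z)^2$.
Sparse logistic regression has $f_i(z) = \log(1+e^{-z})$ once the labels are absorbed into $X$ and $\cL$.

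Problem~\eqref{eq:primal} is typically solved for a decreasing sequence of values of $\lambda$, and screening uses the solution at one value to remove features at the next.
Heuristic rules~\cite{strong,hessian} may remove a feature by mistake.
Safe rules, introduced in~\cite{safe}, never do. Most of them enclose the dual solution in a set and bound the correlation of each feature over that set.

The main theorem of Liu, Zhao, Wang and Ye~\cite[Theorem~3]{sasvi} evaluates such a bound for Lasso in closed form, over the set cut out by two variational inequalities.
Their rule, Sasvi, was later extended to inexact solutions, still for the squared loss~\cite{dynamic,holder}.
For the logistic loss, they left the maximization unsolved and suggested a quadratic approximation.
Such an approximation need not be safe, and later work has relied on strong concavity of the dual instead.
This yields the balls of Slores~\cite{slores}, Gap Safe~\cite{gap}, SFER~\cite{sfer} and RYU~\cite{ryu}, the last of which is contained in the other three.
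These balls charge every sample the largest possible curvature of the loss, and they are unavailable for the Poisson loss, whose curvature is unbounded.
The refinement in~\cite{dantas} uses a local curvature bound, but still a single one for all samples.

In this paper, we extend the main theorem of~\cite{sasvi} from Lasso to generalized linear models, and call the resulting rule GL-Sasvi.
We show that its set is exactly the set of dual solutions that remain possible (Theorem~\ref{thm:set}).
We then compute the maximum over this set exactly (Theorem~\ref{thm:exact}), and in closed form up to an explicit factor (Theorem~\ref{thm:closed}).
The exact computation becomes NP-hard for a simple loss outside our class (Theorem~\ref{thm:hard}).
The RYU ball is a relaxation of our set (Section~\ref{s:comparison}), and the loss incurred by any ball can be unbounded (Theorem~\ref{thm:example}).

\noindent \textbf{Notations }
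Vectors are bold and their entries are italic.
For a positive diagonal matrix $W$ with entries $W_i$, we write $\ip{\bx}{\by}_W = \ip{\bx}{W\by}$ and $\|\bx\|_W^2 = \ip{\bx}{\bx}_W$.
The normalized vector $\bx/\|\bx\|_W$ is read as $\mathbf 0$ when $\bx = \mathbf 0$.

\section{The Proposed GL-Sasvi}

We assume throughout that each $f_i:\R\to\R$ is differentiable, strictly convex and bounded below.
The residual map is
\[
  \br(\bz) = -\nabla f(\bz).
\]
Its $i$-th component $r_i=-f_i'$ is a decreasing homeomorphism from $\R$ onto an open interval $I_i$ whose closure contains $0$.
Put $I = I_1\times\dots\times I_n$. Then $\rho I \subseteq I$ for $0<\rho\le1$.
We go through the three steps of~\cite{sasvi} in turn. Most of the new work is in the third.

\subsection{The Dual Problem}

Let $\phi(\bu) = f^*(-\bu)$, where $f^*$ is the convex conjugate, so that $\nabla\phi = -\br^{-1}$ on $I$.
The dual of Eq.~\eqref{eq:primal} is
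\[
  \min_{\bth \in F} \phi(\lambda\bth), \qquad
  F = \{\bth : \bth \perp \cL,\ \|X^T\bth\|_\infty \le 1\}.
\]
We need only the following standard facts, whose proof is recalled in Supplement~A.

\begin{lemma}\label{lem:kkt}
Suppose that $\lambda F \cap I \ne \emptyset$.
Then Eq.~\eqref{eq:primal} has a solution, and all solutions have the same fit $\bz^*$.
A pair $(\bbe,\bze)$ with fit $\bz = X\bbe+\bze$ is a solution if and only if $\bth = \br(\bz)/\lambda$ satisfies $\bth \in F$ and $\ip{\bz}{\bth} = \|\bbe\|_1$.
\end{lemma}

The dual solution is $\bth^* = \br(\bz^*)/\lambda$.
Lemma~\ref{lem:kkt} and H\"older's inequality give the variational inequality
\begin{equation}\label{eq:vi}
  \ip{\bz^*}{\bth^* - \bth} \ge 0, \quad \forall \bth \in F.
\end{equation}
They also show that $|\ip{\bx_j}{\bth^*}|<1$ forces $\beta_j = 0$ in every solution.

\subsection{Feasible Set Construction}

We wish to screen at $\lambda_2>0$, where the dual solution $\bth_2^*$ is unknown.
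A \emph{reference} consists of any $\bbe_1\in\R^p$, any $\bze_1 \in \cL$, and any $\bth_1 \in F$ with $\lambda_2\bth_1 \in I$. Write
\[
  \ba = X\bbe_1 + \bze_1, \qquad N = \|\bbe_1\|_1.
\]
We call the reference \emph{standard} if
\begin{equation}\label{eq:standard}
  \br(\ba) = \lambda_1\bth_1 \ \text{ for some } \lambda_1>\lambda_2,
  \qquad \text{and} \qquad \lambda_2 N \le \ip{\ba}{\br(\ba)}.
\end{equation}
An exact primal and dual solution at $\lambda_1>\lambda_2$ is standard, because then $N = \ip{\ba}{\bth_1}$.
We call this an \emph{exact} reference; it is the setting of~\cite{sasvi}.

Our feasible set for $\bth_2^*$ is
\begin{equation}\label{eq:omega}
  \Omega = \Big\{ \bth = \frac{\br(\bz)}{\lambda_2} :\ \bz\in\R^n,\ \ \bth \perp \cL,\ \ |\ip{\ba}{\bth}| \le N,\ \ \ip{\bz}{\bth - \bth_1} \ge 0 \Big\}.
\end{equation}
For an exact reference, $\ip{\ba}{\bth}\le N$ and $\ip{\bz}{\bth-\bth_1}\ge0$ are the two variational inequalities proposed in~\cite{sasvi}.
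Reading the first as H\"older's inequality, so that it holds for any $\bbe_1$, is due to~\cite{dynamic,holder}.
We also keep the opposite face $\ip{\ba}{\bth}\ge -N$. Define
\begin{equation}\label{eq:u}
  u_j^{\pm} = \max_{\bth\in\Omega} \ip{\pm\bx_j}{\bth}, \qquad u_j = \max(u_j^+,u_j^-).
\end{equation}
Call a design matrix \emph{compatible} if, with the same $f$ and $\cL$, it has a reference with the same $\ba$, $N$ and $\bth_1$.

\begin{theorem}\label{thm:set}
The set $\Omega$ is compact and contains $\bth_2^*$. Hence the $j$-th feature can be safely discarded if $u_j<1$.
For a standard reference, the following converses hold.

1) Every point of $\Omega$ is the dual solution at $\lambda_2$ for some compatible design.

2) If $u_j>1$, there is a compatible design containing the column $\bx_j$ for which every solution at $\lambda_2$ gives $\bx_j$ a nonzero coefficient.
\end{theorem}

See Supplement~A for the proof.
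Apart from the tie $u_j=1$, the test $u_j<1$ is therefore the best safe rule that depends on $X$ only through $\ba$, $N$, $\bth_1$ and $\bx_j$.
It remains to evaluate it.

\subsection{Upper-bound Estimation}\label{ss:upper}

We center the problem at $\bth_1$ by setting
\begin{equation}\label{eq:notation}
  \bv = \lambda_2\bth_1, \quad
  \bb = \br^{-1}(\bv), \quad
  \bD(\bt) = \br(\bb-\bt) - \bv, \quad
  c_{\pm} = \pm\lambda_2 N - \ip{\ba}{\bv}.
\end{equation}
Each $D_i$ is strictly increasing with $D_i(0)=0$, and $c_-\le 0\le c_+$. Let
\[
\begin{aligned}
  K &= \{\bd : \bd\perp\cL,\ c_-\le\ip{\ba}{\bd}\le c_+\},\\
  T &= \{\bt : \bD(\bt)\in K,\ \ip{\bt-\bb}{\bD(\bt)}\le 0\}.
\end{aligned}
\]
The substitution $\bz=\bb-\bt$ gives $\Omega = \bth_1 + \bD(T)/\lambda_2$. Therefore
\begin{equation}\label{eq:h}
  u_j^{\pm} = \pm\ip{\bx_j}{\bth_1} + \frac{h(\pm\bx_j)}{\lambda_2},
  \qquad h(\bx) = \max_{\bt\in T}\ip{\bx}{\bD(\bt)} \ge 0.
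\end{equation}

The set $\Omega$ is defined by a product of two nonlinear terms and need not be convex.
Write $I_i = (\ell_i,\ell_i')$.
We call the loss \emph{regular} if, for each $i$, the two functions
\begin{equation}\label{eq:regular}
  \frac{1}{r_i - \ell_i} \qquad\text{and}\qquad \frac{1}{\ell_i' - r_i}
\end{equation}
are convex on $\R$. The first is replaced by $-r_i$ if $\ell_i=-\infty$, and the second by $r_i$ if $\ell_i'=\infty$.
This is a two-sided form of Myerson's regularity condition in auction theory, under which revenue is concave in the quantity sold~\cite{myerson,bulow}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|c|}
\hline
Loss & $f_i(z)$ & Functions in Eq.~\eqref{eq:regular} & $M$\\
\hline
squared & $\frac12(y_i-z)^2$ & $z-y_i$, \ $y_i-z$ & 0\\
logistic & $\log(1+e^{-z})$ & $1+e^{z}$, \ $1+e^{-z}$ & 1\\
exponential & $e^{-z}$ & $e^{z}$, \ $e^{-z}$ & 1\\
Poisson, $y_i\ge0$ & $e^z-y_iz$ & $e^z-y_i$, \ $e^{-z}$ & 1\\
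gamma, $y_i>0$ & $y_ie^{-z}+z$ & $e^z/y_i$, \ $y_ie^{-z}-1$ & 1\\
probit & $-\log\Phi(z)$ & $\int_0^\infty e^{zs-s^2/2}ds$, \ $\Phi'(z)/\Phi(z)$ & --\\
\hline
\end{tabular}
\caption{Regular losses, with the constant $M$ of Eq.~\eqref{eq:sc}. Here $\Phi$ is the standard normal distribution function, and $\Phi'/\Phi$ is convex by~\cite{sampford}.}
\label{tab:losses}
\end{table}

Table~\ref{tab:losses} shows that the usual losses are regular.
Multinomial regression and Cox regression are covered by its Poisson row.
Indeed, the classical identity $\log\sum_k e^{z_k} = \min_\gamma\{\sum_k e^{z_k+\gamma}-\gamma-1\}$ turns them into Poisson problems in which $\cL$ holds one intercept per sample or per event.

For $\alpha\in\R$, $\mu>0$ and $\bze\in\cL$, define
\[
  \sigma(\alpha) = \max(\alpha c_-,\alpha c_+), \qquad R_i(s) = \max_{t\in\R}\ (s-t)D_i(t),
\]
\begin{equation}\label{eq:G}
  G(\alpha,\mu,\bze) = \sigma(\alpha) + \mu\sum_{i=1}^n R_i\Big(b_i + \frac{x_i-\alpha a_i-\zeta_i}{\mu}\Big).
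\end{equation}
The maximum defining $R_i(s)$ is attained between $0$ and $s$.

\begin{theorem}\label{thm:exact}
For every reference and every $\bx\in\R^n$, we have:

1) $G$ is convex, and $h(\bx)\le G(\alpha,\mu,\bze)$ for all $\alpha$, $\mu$, $\bze$.

2) If the loss is regular, then $\Omega$ is convex and
\begin{equation}\label{eq:exact}
  h(\bx) = \inf_{\alpha\in\R,\ \mu>0,\ \bze\in\cL} G(\alpha,\mu,\bze).
\end{equation}

3) For the logistic loss with $\cL=\{\mathbf 0\}$ and $\Omega\ne\{\bth_1\}$, and for $0<\epsilon<1$, a pair $(\alpha,\mu)$ with $G\le h(\bx)+\epsilon\|\bx\|_1$ can be found with $O(\log(C/\epsilon))$ evaluations of $G$ and a subgradient.
Each evaluation consists of $n$ scalar concave maximizations.
The number $C$, given in Eq.~\eqref{eq:C}, does not depend on $\bx$ or $\epsilon$.
\end{theorem}

See Supplement~B for the proof. By part 1, the minimization can be stopped at any time without losing safety.

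We now remove the iteration.
Suppose that the losses are generalized self-concordant in the sense of Bach~\cite{bach}, that is, three times differentiable with
\begin{equation}\label{eq:sc}
  f_i''>0, \qquad |f_i'''| \le M f_i''.
\end{equation}
Let $W=\nabla^2 f(\bb)$. For a vector $\bw$, let $\bar\bw$ and $\bw^{\perp}$ be its residuals after $W$-orthogonal projection onto $\cL$ and onto $\cL+\R\ba$, respectively.
For $m\ge0$, put
\[
  \kappa_-(m) = \frac{1-e^{-m}}{m}, \qquad
  \kappa_+(m) =
  \begin{cases}
    4/(1+\sqrt{1-m})^{2}, & m\le 3/4,\\
    (e^m-1)^2/m^2, & m>3/4,
  \end{cases}
\]
with $\kappa_-(0)=1$. Thus $\kappa_-\le1\le\kappa_+$ and $\kappa_\pm(m) = 1\pm m/2+O(m^2)$.

\begin{theorem}\label{thm:closed}
Assume Eq.~\eqref{eq:sc}. For any reference and any $\bx\in\R^n$, let
\[
  \bs^0 = \frac12\Big(\bar\bb + \|\bar\bb\|_W\frac{\bar\bx}{\|\bar\bx\|_W}\Big), \qquad c_0 = \ip{\ba}{\bs^0}_W .
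\]
Define $\bs$ and $Q(\bx)=\ip{\bx}{\bs}_W$ as follows.

1) If $c_-\le c_0\le c_+$, let $\bs=\bs^0$, so that
\begin{equation}\label{eq:Q1}
  Q(\bx) = \frac12\Big[\|\bar\bx\|_W\|\bar\bb\|_W + \ip{\bar\bx}{\bar\bb}_W\Big].
\end{equation}

2) Otherwise, let $c$ be the endpoint of $[c_-,c_+]$ nearest to $c_0$, and let
\[
  \varrho = \sqrt{\|\bb^\perp\|_W^2 + \frac{4c\,(\ip{\bar\ba}{\bar\bb}_W - c)}{\|\bar\ba\|_W^2}},
  \qquad
  \bs = \frac{c\,\bar\ba}{\|\bar\ba\|_W^2} + \frac12\Big(\bb^\perp + \varrho\frac{\bx^\perp}{\|\bx^\perp\|_W}\Big),
\]
so that
\begin{equation}\label{eq:Q2}
  Q(\bx) = \frac{c\,\ip{\bar\bx}{\bar\ba}_W}{\|\bar\ba\|_W^2} + \frac12\Big[\varrho\,\|\bx^\perp\|_W + \ip{\bx^\perp}{\bb^\perp}_W\Big].
\end{equation}

In both cases, for every $m\ge M\|\bs\|_\infty$,
\begin{equation}\label{eq:main}
  \kappa_-(m)\,Q(\bx) \ \le\ h(\bx)\ \le\ \kappa_+(m)\,Q(\bx).
\end{equation}
In particular, the $j$-th feature can be safely discarded if $\ip{\bx}{\bth_1}+\kappa_+(m)Q(\bx)/\lambda_2<1$ for both $\bx=\bx_j$ and $\bx=-\bx_j$.
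\end{theorem}

See Supplement~C for the proof. We make three comments on this bound.

Firstly, it costs $O(n)$ operations per feature when $\cL$ is trivial or an intercept, as Sasvi does.
When $\cL=\{\mathbf 0\}$, the vector $\bs$ is a combination of $\bx$, $\ba$ and $\bb$.
Choosing $m$ by the triangle inequality then needs only one pass over the nonzero entries of each feature.

Secondly, the error is governed by the largest entry of $\bs$ and not by its Euclidean length, which typically grows like $\sqrt n$.
In case 2 with $c=0$, one can take
\[
  m = \frac M2\,\|\bb^\perp\|_\infty\Big(1+\frac{\sqrt{\operatorname{tr}W}\,\|\bx^\perp\|_\infty}{\|\bx^\perp\|_W}\Big),
\]
where the fraction is the ratio of the largest entry of $\bx^\perp$ to its weighted root mean square.
For an exact reference we have $c_+=0$, and Eq.~\eqref{eq:s:feasible} gives $\|\bs\|_W\le\|\bb-\ba\|_W$.
On a fixed problem, one can thus take $m=O(\lambda_1-\lambda_2)$ uniformly in $\bx$.
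When $m$ is large the closed form may be loose, and Theorem~\ref{thm:exact} can be applied to the features it keeps.

Thirdly, the constants are sharp to first order.
Take $n=1$, $\cL=\{0\}$, $a=N=0$ and $x=\theta_1=\lambda_1=1$. Then $T=[0,b]$, $s=b$, and we may take $m=b$.
The loss $e^z-2z$ gives $h/Q=\kappa_-(m)$ exactly.
The loss $e^{-z}$ gives $h/Q=(e^m-1)/m=1+m/2+O(m^2)$.
So the uncorrected quadratic approximation $Q$ is not an upper-bound.

Our last result in this section shows that the exact bound cannot be computed efficiently for all convex losses, unless P $=$ NP.

\begin{theorem}\label{thm:hard}
Let $f_i(z)=\frac{\omega_i}{2}(y_i-z)^2$ for $z\le y_i$ and $f_i(z)=2\omega_i(y_i-z)^2$ for $z>y_i$, with positive integer weights $\omega_i$ written in binary.
Deciding whether $u_j\ge1$ is NP-hard, even for $\cL=\{\mathbf 0\}$ and an exact reference with $\bbe_1=\mathbf 0$.
\end{theorem}

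See Supplement~D for the proof.

\section{Comparison with Existing Approaches}\label{s:comparison}

We compare rules that are given the same reference.

\subsection{Comparison with Sasvi and the H\"older Dome}

For Lasso we have $\cL=\{\mathbf 0\}$, $M=0$ and $W_i=1$, so Eq.~\eqref{eq:main} reads $h=Q$.
For an exact reference, $c_+=0$ and $\bb=\by-\lambda_2\bth_1$, whence $\bb^\perp=(1-\lambda_2/\lambda_1)\by^\perp$.
Eq.~\eqref{eq:Q2} with $c=0$ becomes
\[
  u_j^{\pm} = \pm\ip{\bx_j}{\bth_1} + \frac12\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big)\Big[\|\bx_j^\perp\|_2\|\by^\perp\|_2 \pm \ip{\bx_j^\perp}{\by^\perp}\Big].
\]
This and Eq.~\eqref{eq:Q1} are the formulas of~\cite[Theorem~3]{sasvi}.
For a general reference, $\Omega$ is the dome of~\cite{dynamic,holder} cut by the opposite face.
That face lowers the bound when $c_0<c_-$. It is our only gain for Lasso, and for standard references Theorem~\ref{thm:set} shows that no more is available from this information.

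If the face is omitted, parts 1 and 2 of Theorem~\ref{thm:exact} and Theorem~\ref{thm:closed} hold with the same proofs on setting $c_-=-\infty$, $\alpha\ge0$ and $\sigma(\alpha)=\alpha c_+$.
For the logistic loss, this version is the problem posed in the conclusion of~\cite{sasvi}.

\subsection{Comparison with the RYU and Gap Safe Balls}

Let $\mathrm{Gap}=f(\ba)+\lambda_2N+\phi(\bv)$ be the duality gap of the reference at $\lambda_2$.
Let $\Delta(\bu,\bw)=\phi(\bu)-\phi(\bw)-\ip{\nabla\phi(\bw)}{\bu-\bw}$ be the Bregman divergence of $\phi$.
Take $\bth\in\Omega$ and write $\bu=\lambda_2\bth=\br(\bz)$.
Since $\nabla\phi=-\br^{-1}$ and $\phi(\br(\ba))=-\ip{\ba}{\br(\ba)}-f(\ba)$, we have
\begin{equation}\label{eq:bregman}
  \mathrm{Gap}-\Delta(\bv,\bu)-\Delta(\bu,\br(\ba))
  = \lambda_2\ip{\bz}{\bth-\bth_1}+\lambda_2\big(N-\ip{\ba}{\bth}\big)\ \ge\ 0 .
\end{equation}
Safe regions based on Bregman inequalities of this kind are studied in~\cite{thesis}.
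If $\nabla f$ is $\nu$-Lipschitz, then $\Delta(\bu,\bw)\ge\|\bu-\bw\|_2^2/(2\nu)$, and Eq.~\eqref{eq:bregman} implies
\begin{equation}\label{eq:ryu}
  \Big\|\bu-\frac{\bv+\br(\ba)}{2}\Big\|_2^2 \le \nu\,\mathrm{Gap}-\frac14\|\bv-\br(\ba)\|_2^2 .
\end{equation}
This is the RYU ball~\cite[Theorem~4.1]{ryu}.
It lies in the Gap Safe ball and, for the logistic loss with an exact reference, in the SFER and Slores balls~\cite[Section~4]{ryu}.
Thus all these balls contain $\lambda_2\Omega$.
Two relaxations lead from $\Omega$ to Eq.~\eqref{eq:ryu}: two constraints are replaced by their sum, and the curvature of every sample is replaced by $\nu$.

More generally, for a standard reference, Theorem~\ref{thm:set} shows that every safe region built from $\ba$, $N$ and $\bth_1$ contains $\Omega$.
This includes balls refined by local curvature bounds as in~\cite{dantas}.
Some rules also read further constraints from $X$, such as the half-space of one active feature in~\cite{slores}.
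Those constraints fall outside this comparison, and can be intersected with $\Omega$.

\section{Feature Sure Removal Parameter}

Liu et al.~\cite{sasvi} also ask for the range of parameters over which a feature stays removed; see~\cite{lookahead} for a later Lasso rule of this kind.
Fix a reference with $\lambda_1\bth_1\in I$, and write $\Omega_\lambda$ and $G_\lambda$ for $\Omega$ and $G$ at $\lambda_2=\lambda\in(0,\lambda_1)$.

\begin{theorem}\label{thm:sure}
1) For any loss and any fixed $\bx$, $\alpha$, $\mu$, $\bze$, the set of $\lambda\in(0,\lambda_1)$ with $\ip{\bx}{\bth_1}+G_\lambda(\alpha,\mu,\bze)/\lambda<1$ is an interval.

2) For the squared loss and an exact reference, $\Omega_{\lambda}\subseteq\Omega_{\lambda'}$ whenever $\lambda'<\lambda<\lambda_1$. The same holds without the opposite face.
\end{theorem}

See Supplement~E for the proof.
By part 1, multipliers that discard a feature at two parameters discard it at every parameter between them.
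By part 2, the Lasso bounds $u_j^+$ and $u_j^-$ are both nonincreasing in $\lambda_2$, so the sure removal parameter can be found by bisection.
In particular, $u_j^-$ never strictly increases, although case 3 of~\cite[Theorem~4]{sasvi} allows for an interval of increase.

\section{An Explicit Example}

We report no numerical experiments. Instead, we quantify the gain on a family of logistic problems in which most samples are already well classified.

Let $k\ge576$ be a multiple of $4$, let $n=k+1$, and let $\cL=\{\mathbf 0\}$.
Split the first $k$ samples into four equal blocks, and let $\bx_1,\dots,\bx_4$ be twice the indicator vectors of the blocks.
Let $\bx_5,\dots,\bx_p$ be any vectors in $\{\pm1\}^n$ whose first $k$ entries sum to zero.
All columns have norm $\sqrt k$ or $\sqrt{k+1}$. We use the exact reference at $\lambda_1=4$.

\begin{theorem}\label{thm:example}
1) If $1<\lambda_1/\lambda_2\le2$, the closed-form rule of Theorem~\ref{thm:closed} discards all of $\bx_5,\dots,\bx_p$.

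2) Let $1+24/\sqrt k\le\lambda_1/\lambda_2\le2$ and $j\ge5$.
Every Euclidean ball containing $\Omega$ contains a point $\bth$ with $\lambda_2\bth\in I$, $|\ip{\ba}{\bth}|\le N$ and $|\ip{\bx_j}{\bth}|\ge5/4$.
\end{theorem}

See Supplement~F for the proof.
Once the relative step reaches $24/\sqrt k$, no safe ball built from $\ba$, $N$ and $\bth_1$ discards any of these features.
This remains true if the ball is intersected with the H\"older half-spaces and the dual domain.
GL-Sasvi discards all of them even when the parameter is halved.

\section{Conclusion}

The maximization behind Sasvi can be carried out well beyond the squared loss.
For regular losses it is a convex program, and the resulting test is optimal for the information it uses.
For generalized self-concordant losses, the Lasso formula remains valid in the metric of the Hessian, up to a computable factor.
For general convex losses the exact problem is NP-hard.
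It remains to measure the running time of the two bounds inside a solver, and to treat group penalties, for which the objective in Eq.~\eqref{eq:u} is no longer linear.

\begin{thebibliography}{99}

\bibitem{bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.

\bibitem{bubeck} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem{bulow} J. Bulow and J. Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97, 1989.

\bibitem{dantas} C. F. Dantas, E. Soubies, and C. F\'evotte. Expanding boundaries of Gap Safe screening. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{safe} L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific Journal of Optimization}, 8, 2012.

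\bibitem{lookahead} J. Larsson. Look-ahead screening rules for the Lasso. arXiv:2105.05648, 2021.

\bibitem{hessian} J. Larsson and J. Wallin. The Hessian screening rule. arXiv:2104.13026, 2021.

\bibitem{sasvi} J. Liu, Z. Zhao, J. Wang, and J. Ye. Safe screening with variational inequalities and its application to Lasso. In \emph{ICML}, 2014. arXiv:1307.7577.

\bibitem{myerson} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.

\bibitem{gap} E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem{sfer} X. Pan and Y. Xu. A safe feature elimination rule for $L_1$-regularized logistic regression. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 44, 2022.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

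\bibitem{sampford} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 24, 1953.

\bibitem{strong} R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor, and R. J. Tibshirani. Strong rules for discarding predictors in lasso-type problems. \emph{Journal of the Royal Statistical Society B}, 74, 2012.

\bibitem{thesis} T.-L. Tran. \emph{Some contributions on safe regions and safe screening in convex optimization}. PhD thesis, Universit\'e de Rennes, 2023.

\bibitem{holder} T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987, 2022.

\bibitem{ryu} T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. One to beat them all: ``RYU'' -- a unifying framework for the construction of safe balls. \emph{Open Journal of Mathematical Optimization}, 6, 2025. Numbering as in arXiv:2312.00640.

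\bibitem{slores} J. Wang, J. Zhou, J. Liu, P. Wonka, and J. Ye. A safe screening rule for sparse logistic regression. In \emph{NIPS}, 2014.

\bibitem{dynamic} H. Yamada and M. Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\clearpage

\appendix

\noindent \textbf{\huge Supplementary Material}

\section{Proof of Theorem~\ref{thm:set}}

\noindent \textbf{Proof of Lemma~\ref{lem:kkt} }
Take $\bv\in\lambda F\cap I$.
Each function $f_i(z)+v_iz$ is strictly convex and has a stationary point, so it is coercive.
With $\bz=X\bbe+\bze$, the objective is at least $f(\bz)+\ip{\bv}{\bz}$, and also at least $\inf f+\lambda\|\bbe\|_1$.
Its sublevel sets are therefore bounded, and a solution exists.
The fit is unique because $f$ is strictly convex.
The first-order conditions are $\bth\perp\cL$ and $X^T\bth\in\partial\|\bbe\|_1$, which is the stated criterion. \hfill $\Box$

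\medskip

We turn to the theorem.
Each function $(t-b_i)D_i(t)$ is continuous and tends to $+\infty$ as $|t|\to\infty$.
Hence the set $T$ of Section~\ref{ss:upper} is compact, and so is $\Omega$.
Every $\bth\in F$ satisfies $|\ip{\ba}{\bth}|=|\ip{\bbe_1}{X^T\bth}|\le N$.
Together with Eq.~\eqref{eq:vi} applied to $\bth_1$, this gives $\bth_2^*\in\Omega$.

\noindent \textbf{Part 1 }
Let $\bth=\br(\bz)/\lambda_2\in\Omega$.
If $N>0$, put $\bx'=\ba/N$. If $N=0$, then $\ba\in\cL$, and we put $\bx'=\mathbf 0$.
In both cases $\ba\in N\bx'+\cL$, $|\ip{\bx'}{\bth_1}|\le1$ and $|\ip{\bx'}{\bth}|\le1$.
So the design $[\bx']$ is compatible, and it stays compatible when we append any column $\bw$ with $|\ip{\bw}{\bth_1}|\le1$.

If $\bz=\ba$, Eq.~\eqref{eq:standard} gives $\ip{\ba}{\bth}\ge N$, hence $\ip{\ba}{\bth}=N$.
By Lemma~\ref{lem:kkt}, $\bth$ is the dual solution for $[\bx']$.

If $\bz\ne\ba$, strict monotonicity gives $\ip{\bz-\ba}{\br(\ba)-\br(\bz)}>0$.
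Using Eqs.~\eqref{eq:standard} and~\eqref{eq:omega}, we get
\[
\begin{aligned}
  (\lambda_1-\lambda_2)\ip{\bz}{\bth_1}
  &\ge \lambda_1\ip{\bz}{\bth_1}-\lambda_2\ip{\bz}{\bth}
   = \ip{\bz}{\br(\ba)-\br(\bz)}\\
  &> \ip{\ba}{\br(\ba)-\br(\bz)}
   \ge \ip{\ba}{\br(\ba)}-\lambda_2N\ \ge\ 0.
\end{aligned}
\]
Thus $\ip{\bz}{\bth}\ge\ip{\bz}{\bth_1}>0$.
The column $\bx''=\bz/\ip{\bz}{\bth}$ satisfies $0<\ip{\bx''}{\bth_1}\le1$ and $\ip{\bx''}{\bth}=1$.
So $[\bx',\bx'']$ is compatible. By Lemma~\ref{lem:kkt}, $\bbe=(0,\ip{\bz}{\bth})$ and $\bze=\mathbf 0$ solve its problem at $\lambda_2$, with dual solution $\bth$.

\noindent \textbf{Part 2 }
Choose $\bth\in\Omega$ with $|\ip{\bx_j}{\bth}|>1$, and append $\bx_j$ to the design of part 1. The result is compatible.
A solution with zero coefficient on $\bx_j$ would also solve the smaller problem, so its scaled residual would be $\bth$.
But $\bth$ is not dual feasible for the larger problem, which contradicts Lemma~\ref{lem:kkt}. \hfill $\Box$

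\section{Proof of Theorem~\ref{thm:exact}}

The following lemma is the source of convexity.

\begin{lemma}\label{lem:convex}
If the loss is regular and $v\in I_i$, then $u\mapsto-(u-v)\,r_i^{-1}(u)$ is convex on $I_i$.
\end{lemma}
\noindent \textbf{Proof }
We drop the index $i$ and write $g=-r^{-1}$.

If $\ell$ is finite, $1/(r-\ell)$ is convex and increasing, so its inverse $Z$ is concave.
Then $(u-\ell)g(u)=-(u-\ell)Z(1/(u-\ell))$ is convex, being a restriction of the perspective of $-Z$.
If $\ell=-\infty$, then $r$ is concave and decreasing, so $g$ is convex.

If $\ell'$ is finite, $1/(\ell'-r)$ is convex and decreasing, so its inverse $\tilde Z$ is convex.
Then $(u-\ell')g(u)=(\ell'-u)\tilde Z(1/(\ell'-u))$ is convex for the same reason.
If $\ell'=\infty$, then $r$ is convex and decreasing, so $-g$ is convex.

When at least one endpoint is finite, $(u-v)g(u)$ is a nonnegative combination of the two convex functions just obtained, because $\ell<v<\ell'$.
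When both are infinite, $g$ is affine and increasing, and the claim is immediate. \hfill $\Box$

\medskip

For $\bd\in I-\bv$, put
\[
  \Psi(\bd)=\ip{\bD^{-1}(\bd)-\bb}{\bd}=-\sum_{i=1}^n d_i\,r_i^{-1}(v_i+d_i),
\]
and put $\Psi=+\infty$ elsewhere.
As in Supplement~A, $\Psi$ is bounded below and has compact sublevel sets.
By the definitions of $h$ and $R_i$,
\[
  h(\bx)=\max\{\ip{\bx}{\bd}:\bd\in K,\ \Psi(\bd)\le0\},
\]
\begin{equation}\label{eq:G:sup}
  G(\alpha,\mu,\bze)=\sigma(\alpha)+\sup_{\bd\in I-\bv}\big[\ip{\bx-\alpha\ba-\bze}{\bd}-\mu\Psi(\bd)\big].
\end{equation}

\noindent \textbf{Part 1 }
Eq.~\eqref{eq:G:sup} exhibits $G$ as a supremum of affine functions, so $G$ is convex.
If $\bd\in K$ and $\Psi(\bd)\le0$, then $\ip{\alpha\ba+\bze}{\bd}\le\sigma(\alpha)$, and Eq.~\eqref{eq:G:sup} gives $G\ge\ip{\bx}{\bd}$.

\noindent \textbf{Part 2 }
By Lemma~\ref{lem:convex}, $\Psi$ is convex, and hence so is $\Omega$. Consider the value function
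\[
  V(\tau,\mathbf e)=\sup\{\ip{\bx}{\bd}:\Psi(\bd)\le\tau,\ \bd-\mathbf e\in K\}.
\]
It is concave, and $V(0,\mathbf 0)=h(\bx)$.
Since $\Psi$ has compact sublevel sets and $K$ is closed, $V$ is upper semicontinuous and never $+\infty$.
Such a function is the infimum of its affine majorants~\cite[Theorem~12.1]{rock}.
Given $\delta>0$, there are thus $\mu$ and $\bw$ with
\[
  V(\tau,\mathbf e)\le h(\bx)+\delta+\mu\tau+\ip{\bw}{\mathbf e},\quad\forall\,\tau,\mathbf e.
\]
Here $\mu\ge0$, because $V(\tau,\mathbf 0)\ge h(\bx)$ for all $\tau\ge0$.
Taking $\tau=\Psi(\bd)$ and $\mathbf e=\bd-\bd'$, we obtain
\begin{equation}\label{eq:majorant}
  \ip{\bw}{\bd'}+\ip{\bx-\bw}{\bd}-\mu\Psi(\bd)\le h(\bx)+\delta,\quad\forall\,\bd\in I-\bv,\ \bd'\in K.
\end{equation}
The set $K$ contains the orthogonal complement of $\cL+\R\ba$, so $\bw=\alpha\ba+\bze$ with $\bze\in\cL$.
We choose $\alpha=0$ if $\ba\in\cL$. Then $\sup_{\bd'\in K}\ip{\bw}{\bd'}=\sigma(\alpha)$ in all cases.
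If $\mu=0$, replace it by a small positive number. As $\Psi$ is bounded below, this raises the left side of Eq.~\eqref{eq:majorant} by at most $\delta$.
Eq.~\eqref{eq:G:sup} now gives $G(\alpha,\mu,\bze)\le h(\bx)+2\delta$, which proves Eq.~\eqref{eq:exact}.

\noindent \textbf{Part 3 }
Suppose first that $N>0$, so that $c_-<c_+$.
Since $\Omega\ne\{\bth_1\}$, some $\bd\ne\mathbf 0$ in $K$ has $\Psi(\bd)\le0$.
Strict monotonicity of the $D_i$ gives $\Psi(\bd/2)<\Psi(\bd)/2\le0$.
After a small move along $\pm\ba$, we obtain $\bd^\circ$ and $\eta>0$ with
\[
  \Psi(\bd^\circ)\le-\eta,\qquad c_-+\eta\le\ip{\ba}{\bd^\circ}\le c_+-\eta.
\]
Neither depends on $\bx$. Set
\begin{equation}\label{eq:C}
  C=2+2\Gamma/\eta,\qquad\Gamma=2\lambda_2N+\|\ba\|_1+\|\bb\|_1.
\end{equation}
We may assume $\bx\ne\mathbf 0$, since $h(\mathbf 0)=0$.
Extend $G$ to $\mu=0$ by Eq.~\eqref{eq:G:sup}. Part 1 remains valid there.
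For the logistic loss, every $\bd\in I-\bv$ has $\|\bd\|_\infty<1$ and $-\Psi(\bd)\le\ip{\bb}{\bd}\le\|\bb\|_1$.
Also $\sigma(\alpha)\le2\lambda_2N|\alpha|$. Using $\bd^\circ$ for the lower bound, we get
\[
  -\|\bx\|_1+\eta(|\alpha|+\mu)\ \le\ G(\alpha,\mu)\ \le\ \|\bx\|_1+\Gamma(|\alpha|+\mu).
\]
So $h(\bx)$ is the infimum of $G$ over the triangle $\{\mu\ge0,\ |\alpha|+\mu\le2\|\bx\|_1/\eta\}$, on which $0\le G\le C\|\bx\|_1$.
Being finite, convex and lower semicontinuous on a polytope, $G$ is continuous there~\cite[Theorem~10.2]{rock}.

For a continuous convex function with values in $[-B,B]$ on a planar convex body, $q$ steps of the center of gravity method leave an error of at most $2B(1-1/e)^{q/2}$~\cite[Theorem~2.1]{bubeck}.
Each step queries one interior point, so $\mu>0$. This gives the stated count.
At each query, the supremum in Eq.~\eqref{eq:G:sup} splits into $n$ scalar problems, which are concave by Lemma~\ref{lem:convex}.
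Their maximizer $\bd$ gives the subgradient $(c-\ip{\ba}{\bd},-\Psi(\bd))$, for any $c\in\partial\sigma(\alpha)$.

If $N=0$, then $\ba=\mathbf 0$ and $G$ does not depend on $\alpha$.
The same argument applies in the variable $\mu$ alone, with the condition on $\ip{\ba}{\bd^\circ}$ omitted. \hfill $\Box$

\section{Proof of Theorem~\ref{thm:closed}}

We first compare one coordinate with its quadratic model.

\begin{lemma}\label{lem:scalar}
Assume Eq.~\eqref{eq:sc}, and let $M|s|\le m$. Then $R_i(2s)\le\kappa_+(m)W_is^2$.
Moreover, $D_i(t)=\kappa_-(m)W_is$ for some $t$ between $0$ and $s$.
\end{lemma}
\noindent \textbf{Proof }
We have $D_i'(t)=f_i''(b_i-t)$ and $|(\log f_i'')'|\le M$.
Hence $W_ie^{-M|t|}\le D_i'(t)\le W_ie^{M|t|}$. Integration gives, for $\tau\ge0$,
\begin{equation}\label{eq:D}
  W_i|s|\,\frac{1-e^{-\tau m}}{m}\ \le\ |D_i(\tau s)|\ \le\ W_i|s|\,\frac{e^{\tau m}-1}{m},
\end{equation}
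where both fractions are read as $\tau$ if $m=0$.
The second claim follows from the lower bound at $\tau=1$ and the intermediate value theorem.

The product $(2s-t)D_i(t)$ is nonpositive unless $t=\tau s$ with $0\le\tau\le2$.
By Eq.~\eqref{eq:D}, it suffices to show that $(2-\tau)(e^{\tau m}-1)/m\le\kappa_+(m)$ for such $\tau$.
For $m>3/4$, we use
\[
  (2-\tau)\,m\,(e^{\tau m}-1)\le(e^{(2-\tau)m}-1)(e^{\tau m}-1)\le(e^m-1)^2.
\]
For $m\le3/4$, we use $e^y-1\le y/(1-y/2)$ for $0\le y<2$, which holds term by term in the power series.
With $\tau=2\xi$, the quantity to be bounded is then at most $4\xi(1-\xi)/(1-m\xi)$.
This is at most $4/(1+q)^2$ with $q=\sqrt{1-m}$, because
\[
  1-m\xi-(1+q)^2\xi(1-\xi)=(1-\xi-q\xi)^2\ge0.
\]
This proves the first claim. \hfill $\Box$

\medskip

We now prove the theorem. Let $H$ be the $W$-orthogonal complement of $\cL$, and let
\[
  B=\{\bw\in H:\|\bw\|_W^2\le\ip{\bb}{\bw}_W\}.
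\]
This is the ball in $H$ with center $\bar\bb/2$ and radius $\|\bar\bb\|_W/2$.
It contains $\mathbf 0$, and $\bs^0$ maximizes $\ip{\bx}{\cdot}_W$ over it.
The interval $J=\{\ip{\ba}{\bw}_W:\bw\in B\}$ contains $0$ and $c_0$.

In case 2 we have $c_0\ne0$, so $\bar\ba\ne\mathbf 0$.
The number $c$ lies between $0$ and $c_0$ and differs from $c_0$, so $c\in J$. Furthermore,
\begin{equation}\label{eq:sign}
  \sigma(\alpha)=\alpha c\ge0\quad\text{whenever }\alpha c_0\ge0.
\end{equation}
Expanding the definition of $\varrho$ gives
\begin{equation}\label{eq:rho}
  \varrho^2=\|\bar\bb\|_W^2-\frac{(2c-\ip{\bar\ba}{\bar\bb}_W)^2}{\|\bar\ba\|_W^2}.
\end{equation}
This is nonnegative because $c\in J$, and it vanishes exactly when $c$ is an endpoint of $J$.
Eq.~\eqref{eq:rho} also gives $\|2\bs-\bar\bb\|_W\le\|\bar\bb\|_W$, with equality if $\bx^\perp\ne\mathbf 0$.
Finally, $\ip{\ba}{\bs}_W=c$. Thus in both cases
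\begin{equation}\label{eq:s:feasible}
  \bs\in H,\qquad c_-\le\ip{\ba}{\bs}_W\le c_+,\qquad\|\bs\|_W^2\le\ip{\bb}{\bs}_W.
\end{equation}

\noindent \textbf{The lower bound }
By Lemma~\ref{lem:scalar}, there is a vector $\bt$ with $\bD(\bt)=\kappa_-(m)W\bs$ and each $t_i$ between $0$ and $s_i$.
Eq.~\eqref{eq:s:feasible} and $0<\kappa_-(m)\le1$ give $\bD(\bt)\in K$ and
\[
  \ip{\bt}{\bD(\bt)}\le\kappa_-(m)\|\bs\|_W^2\le\kappa_-(m)\ip{\bb}{\bs}_W=\ip{\bb}{\bD(\bt)}.
\]
So $\bt\in T$, and $h(\bx)\ge\ip{\bx}{\bD(\bt)}=\kappa_-(m)Q(\bx)$.

\noindent \textbf{The upper bound in degenerate cases }
Note that if $\ip{\bb}{\bd}\le0$ on $K$, then every $\bt\in T$ has $\ip{\bt}{\bD(\bt)}\le0$, so $T=\{\mathbf 0\}$.
\begin{itemize}
\item If $\bar\bx=\mathbf 0$, then $\bx\in\cL$ and $h(\bx)=Q(\bx)=0$.

\item If $\bar\bb=\mathbf 0$, then $\bb\in\cL$, so $T=\{\mathbf 0\}$ and $\bs=\mathbf 0$. Again $h(\bx)=Q(\bx)=0$.

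\item In case 2 with $\bx^\perp=\mathbf 0$, write $\bar\bx=\alpha\bar\ba$.
Then $\alpha c_0=\ip{\bx}{\bs^0}_W\ge0$.
By Eq.~\eqref{eq:sign}, $h(\bx)\le\sigma(\alpha)=\alpha c=Q(\bx)\le\kappa_+(m)Q(\bx)$.

\item In case 2 with $\varrho=0$, the number $c$ is an endpoint of $J$, which forces $c=0$.
Hence $\bb^\perp=\mathbf 0$ and $\bs=\mathbf 0$.
Write $\bar\bb=\gamma\bar\ba$. Then $\gamma c_0=\ip{\bb}{\bs^0}_W\ge0$, so $\ip{\bb}{\bd}\le\sigma(\gamma)=0$ on $K$ by Eq.~\eqref{eq:sign}.
Thus $h(\bx)=Q(\bx)=0$.
\end{itemize}

\noindent \textbf{The upper bound in the remaining cases }
Here $\bs$ lies on the boundary of $B$, that is, $\|\bs\|_W^2=\ip{\bb}{\bs}_W$.
We claim that there are $\alpha\in\R$ and $\mu>0$ with
\begin{equation}\label{eq:multipliers}
  \bar\bx=\alpha\bar\ba+\mu(2\bs-\bar\bb),\qquad\sigma(\alpha)=\alpha\ip{\ba}{\bs}_W.
\end{equation}
In case 1, take $\alpha=0$ and $\mu=\|\bar\bx\|_W/\|\bar\bb\|_W$.

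In case 2, take $\mu=\|\bx^\perp\|_W/\varrho$.
Then $\bar\bx-\mu(2\bs-\bar\bb)$ is a multiple of $\bar\ba$, which defines $\alpha$.
The vector $2\bs-\bar\bb$ is an outer normal of $B$ at $\bs$, so $\bs$ maximizes $\ip{\bx-\alpha\ba}{\cdot}_W$ over $B$.
Comparing $\bs$ with $\bs^0$ gives
\[
  \alpha(c_0-c)\ge\ip{\bx}{\bs^0-\bs}_W\ge0.
\]
Since $c_0-c$ is nonzero and has the sign of $c_0$, Eq.~\eqref{eq:sign} proves the claim.

By Eq.~\eqref{eq:multipliers}, there is $\bze\in\cL$ with $\bb+(\bx-\alpha\ba-\bze)/\mu=2\bs$, and
\[
  Q(\bx)=\ip{\bar\bx}{\bs}_W=\sigma(\alpha)+\mu\|\bs\|_W^2.
\]
Part 1 of Theorem~\ref{thm:exact} and Lemma~\ref{lem:scalar} now give
\[
  h(\bx)\le\sigma(\alpha)+\mu\sum_{i=1}^nR_i(2s_i)\le\sigma(\alpha)+\kappa_+(m)\,\mu\|\bs\|_W^2\le\kappa_+(m)\,Q(\bx),
\]
where the last step uses $\sigma(\alpha)\ge0$.
The screening rule follows from Eq.~\eqref{eq:h} and Theorem~\ref{thm:set}. \hfill $\Box$

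\section{Proof of Theorem~\ref{thm:hard}}

We reduce from the NP-complete problem \textsc{Partition}: given positive integers $\omega_1,\dots,\omega_k$ with sum $A$, decide whether some subset has sum $A/2$.
Add a sample with index $0$ and weight $\omega_0=12A$. Let $y_i=8$ for all $i$, and let $X$ have the single column
\[
  \bx=(2,-10,\dots,-10)^T.
\]
Set $\lambda_2=173A$ and $\lambda_1=2\lambda_2$.
Then $r_i(0)=8\omega_i$, and $\bth_1=\br(\mathbf 0)/\lambda_1$ satisfies $\ip{\bx}{\bth_1}=56/173$.
So $\bbe_1=\mathbf 0$ is an exact solution at $\lambda_1$, with $\ba=\mathbf 0$, $N=0$ and $v_i=4\omega_i$.

Write $\lambda_2\theta_i=r_i(z_i)=\omega_i\xi_i$.
Then $z_i=8-\xi_i$ if $\xi_i\ge0$, and $z_i=8-\xi_i/4$ otherwise.
Hence $\bth\in\Omega$ if and only if $\sum_{i=0}^k\omega_i\psi(\xi_i)\le0$, where
\[
  \psi(\xi)=\begin{cases}\xi^2-12\xi+32,&\xi\ge0,\\ \xi^2/4-9\xi+32,&\xi<0.\end{cases}
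\]
Completing squares on each half-line gives, for all $\xi$,
\begin{align}
  2\xi&\le\psi(\xi)+17, & -10\xi&\le\psi(\xi)-31,\label{eq:plus}\\
  -2\xi&\le\psi(\xi)-7, & 10\xi&\le\psi(\xi)+89.\label{eq:minus}
\end{align}
The first inequality of Eq.~\eqref{eq:plus} is tight only at $\xi=7$, where $\psi=-3$.
The second is tight only at $\xi=1$ and $\xi=-2$, where $\psi=21$ and $\psi=51$, respectively.

Let $\bth\in\Omega$.
Eq.~\eqref{eq:minus} gives $-\lambda_2\ip{\bx}{\bth}\le-84A+89A<\lambda_2$, so $u_1^-<1$.
Eq.~\eqref{eq:plus} gives
\[
  \lambda_2\ip{\bx}{\bth}\le\sum_{i=0}^k\omega_i\psi(\xi_i)+204A-31A\le\lambda_2.
\]
Equality holds throughout if and only if $\xi_0=7$, all other $\xi_i$ lie in $\{1,-2\}$, and the set $S=\{i:\xi_i=-2\}$ satisfies
\[
  -36A+21A+30\sum_{i\in S}\omega_i=0.
\]
The last condition says that $S$ has weight $A/2$.
Since $\Omega$ is compact, $u_1\ge1$ if and only if a partition exists. \hfill $\Box$

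\section{Proof of Theorem~\ref{thm:sure}}

\noindent \textbf{Part 1 }
Substitute $\bd=\br(\bz)-\lambda\bth_1$ and $\sigma(\alpha)=\lambda N|\alpha|-\lambda\alpha\ip{\ba}{\bth_1}$ in Eq.~\eqref{eq:G:sup}.
Since $\ip{\bze}{\bth_1}=0$, we get
\[
  \lambda\ip{\bx}{\bth_1}+G_\lambda
  =\lambda N|\alpha|+\sup_{\bz\in\R^n}\big[\ip{\bx-\alpha\ba-\bze}{\br(\bz)}+\mu\ip{\bz}{\br(\bz)-\lambda\bth_1}\big].
\]
The right side is a supremum of affine functions of $\lambda$, hence convex.
The set where it is smaller than $\lambda$ is therefore an interval.

\noindent \textbf{Part 2 }
Let $\bth\in\Omega_\lambda$.
For the squared loss, the only constraint of Eq.~\eqref{eq:omega} that involves $\lambda$ is $q(\lambda)\ge0$, where $q(\lambda)=\ip{\by-\lambda\bth}{\bth-\bth_1}$.
Since $\by=\ba+\lambda_1\bth_1$ and $\ip{\ba}{\bth}\le N=\ip{\ba}{\bth_1}$, we have
\[
  q(\lambda_1)=\ip{\ba}{\bth-\bth_1}-\lambda_1\|\bth-\bth_1\|_2^2\le0.
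\]
So the affine function $q$ is nonincreasing, and $q(\lambda')\ge0$ for $\lambda'<\lambda$.
The opposite face plays no role in this argument. \hfill $\Box$

\section{Proof of Theorem~\ref{thm:example}}

Give each of the first four features the coefficient $\frac12\log(k/8-1)>0$, and give the others zero.
Then $a_i=\log(k/8-1)$ for $i\le k$, $a_n=0$, and
\[
  \bth_1=\br(\ba)/4=(2/k,\dots,2/k,1/8)^T.
\]
We have $\ip{\bx_j}{\bth_1}=1$ for $j\le4$ and $|\ip{\bx_j}{\bth_1}|=1/8$ for $j\ge5$.
By Lemma~\ref{lem:kkt}, this is an exact reference, so $c_+=0$.

\noindent \textbf{Part 1 }
Let $2\le\lambda_2<4$ and $\bx=\pm\bx_j$ with $j\ge5$.
For the logistic loss, $b_i=\log(1/v_i-1)$ and $W_i=v_i(1-v_i)$.
On the first $k$ samples we have $v_i=2\lambda_2/k$, so $a_i$, $b_i$ and $W_i$ are positive and constant there.
On the last sample, $0<b_n\le\log3<1.1$ and $W_n\le1/4$.

It follows that $\ip{\ba}{\bx}_W=0$ and $c_0=\ip{\ba}{\bb}_W/2>0$.
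We are in case 2 of Theorem~\ref{thm:closed}, with $c=0$, $\bx^\perp=\bx$ and $\bb^\perp=b_n\mathbf e_n$, where $\mathbf e_n$ is the last coordinate vector. Moreover,
\[
  \varrho=b_n\sqrt{W_n}<0.55,\qquad 2\le\|\bx\|_W^2\le2\lambda_2+1/4.
\]
Hence $\|\bs\|_\infty\le\frac12(1.1+0.55/\sqrt2)<3/4$, and
\[
  \frac{Q(\bx)}{\lambda_2}\le\frac{0.55\sqrt{2\lambda_2+1/4}+0.275}{2\lambda_2}\le\frac{0.55\sqrt{4.25}+0.275}{4}<0.36.
\]
Since $\kappa_+(3/4)=16/9$, the closed-form bound is at most $\frac18+\frac{16}{9}\cdot0.36<1$.

\noindent \textbf{Part 2 }
Let $\delta=1/(2\lambda_2)-1/8=(\lambda_1/\lambda_2-1)/8$, so that $\delta\ge3/\sqrt k$.
The point $\bth_1$ lies in $\Omega$.
So does $\bth_1+\delta\mathbf e_n$, because it corresponds to $\bz=(b_1,\dots,b_k,0)^T$ and $\ip{\bz}{\mathbf e_n}=\ip{\ba}{\mathbf e_n}=0$.
Let $\bth^\circ$ be their midpoint.
Let $\bw$ be $\frac{3}{2k}\bx_j$ with its last entry replaced by zero. Then $\|\bw\|_2=3/(2\sqrt k)\le\delta/2$.

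Take a ball with center $\mathbf o$ that contains $\Omega$. The parallelogram law gives
\[
  \|\bth^\circ+\bw-\mathbf o\|_2^2+\|\bth^\circ-\bw-\mathbf o\|_2^2\le\|\bth_1-\mathbf o\|_2^2+\|\bth_1+\delta\mathbf e_n-\mathbf o\|_2^2.
\]
So the ball contains one of the points $\bth=\bth^\circ\pm\bw$.
For either point, the first $k$ entries lie in $[\frac1{2k},\frac7{2k}]$ and the last lies in $(0,\frac1{2\lambda_2}]$, so $\lambda_2\bth\in I=(0,1)^n$.
Finally, $\ip{\ba}{\bth}=\ip{\ba}{\bth_1}=N$ and
\[
  |\ip{\bx_j}{\bth}|\ge|\ip{\bx_j}{\bw}|-|\ip{\bx_j}{\bth^\circ}|\ge\frac32-\frac14=\frac54.
\]
This proves the theorem. \hfill $\Box$

\end{document}
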